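# One Quarter Is the Survival Threshold in the Power Allocation Game among Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much survival can be guaranteed in the power allocation game of Li and Morse when there are no friend relations. Countries may randomize and may have any utilities that obey the game's axioms of choice. First, there is always a Nash equilibrium in which the unsafe countries hold less than one quarter of the total power. Second, one quarter is best possible, even for a single country. For every $\varepsilon>0$ we construct an environment, with non-additive utilities, in which a country holding more than $1/4-\varepsilon$ of the total power is unsafe with probability at least $1-\varepsilon$ in *every* Nash equilibrium. In a second construction, every equilibrium leaves at most fourteen survivors with probability at least $1-\varepsilon$, however many countries there are.

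## I. Introduction

### A. Question

How powerful must a country be before its survival is compatible with rational behavior by all the others? In the *power allocation game* of Li and Morse [1], each country divides its power among itself, its friends and its adversaries. It survives if its total support is at least its total threat. The question that motivates [1] is whether a country can survive in every environment.

The answer suggested there is optimistic. Adversaries cancel each other's power pair by pair, nobody becomes unsafe, and the resulting matrix is asserted to be a Nash equilibrium. That assertion needs a restriction on preferences. Suppose country 1 has power 2 and its adversaries, countries 2 and 3, have powers 3 and 1. If the pair $\{1,2\}$ is treated first, country 1 spends everything on country 2, and both adversaries are safe. By moving one unit, country 1 makes country 3 precarious and loses nothing.

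We therefore ask what can be guaranteed for all preferences that obey the axioms, if countries may randomize and we may select the most favorable equilibrium.

### B. Contributions

The following results concern environments without friend relations and utilities that obey the axioms of [1].

1. There is always a mixed equilibrium in which, with probability one, the unsafe countries hold less than a quarter of the total power. In that equilibrium every country survives with positive probability (Theorem 1).
2. A country holding more than $1/4-\varepsilon$ of the total power can be unsafe with probability at least $1-\varepsilon$ in every equilibrium (Theorem 2). This is the main result. By Theorem 1, neither occurrence of $\varepsilon$ can be removed.
3. For every $n\ge15$, a fixed set of $n-14$ out of $n$ countries can be simultaneously unsafe with probability at least $1-\varepsilon$ in every equilibrium (Theorem 3).

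The examples are instances of the general game, so they also limit any guarantee that allows friends. Their utilities are non-additive: the value of weakening one adversary depends on the states of the others.

The closest result is due to Zhang, Li and Mei [4]. They obtain a pure equilibrium with no unsafe country when allocations are integral and each country, after its own survival, maximizes the *number* of goals it achieves. Our examples show that this conclusion does not extend to all preferences allowed by [1], even with mixed strategies. Li, Morse, Liu and Başar [2] give conditions for survival and exhibit particular equilibria with a single survivor. Li and Morse [3] introduce utility representations, bound the price of anarchy, and observe that at least one country always survives. The losses in [2] and [3] occur in badly chosen equilibria, whereas ours occur in all equilibria.

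Two of our tools are standard. The partition in Lemma 1 comes from a weighted critical independent set [6], [7], and its self-balancing part resembles the balanced equilibria of [5]. In the examples, one player's incentives fix another's mixing probabilities, as in matching pennies and the gadgets of [10].

## II. The Networked International Environment

### A. Countries, Power and Relations

There are $n$ countries. Country $i$ has power $p_i\ge0$, a set $\mathcal F_i$ of friends and a set $\mathcal A_i$ of adversaries. The relations are symmetric, and $\{i\},\mathcal F_i,\mathcal A_i$ are disjoint. Write
$$p(S)=\sum_{i\in S}p_i,\qquad N(S)=\bigcup_{i\in S}\mathcal A_i,$$
and let $P>0$ be the total power. A pure strategy of $i$ is a nonnegative vector $(u_{ij})_j$ with sum $p_i$, supported on $\{i\}\cup\mathcal F_i\cup\mathcal A_i$. When we describe a strategy, any power not mentioned is held in the reserve $u_{ii}$.

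### B. Support, Threat and State

The support and threat of $i$ are
$$\sigma_i=u_{ii}+\sum_{j\in\mathcal F_i}u_{ji}+\sum_{j\in\mathcal A_i}u_{ij},\qquad \tau_i=\sum_{j\in\mathcal A_i}u_{ji}.$$
Country $i$ is *safe*, *precarious* or *unsafe* according as $\sigma_i>\tau_i$, $\sigma_i=\tau_i$ or $\sigma_i<\tau_i$. It *survives* if it is not unsafe. We call it *contained* if it is not safe, and call a set contained if all its members are.

An environment is *friendless* if every $\mathcal F_i$ is empty. Then $\sigma_i=p_i$, so a country's strategy has no effect on its own state.

### C. Axioms of Choice

The *goals* of a country are its own survival, the survival of each friend, and the containment of each adversary. A utility $w_i$ is *admissible* if

- it is a nondecreasing function of the set of goals that $i$ achieves, and
- each value it takes when $i$ survives exceeds each value it takes when $i$ is unsafe.

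The first condition expresses Axioms 1 and 2 of [1], and the second expresses Axiom 3.

## III. Power Allocation Game

### A. Equilibrium Concept

A mixed strategy is a Borel probability distribution over pure strategies. Countries randomize independently. An *equilibrium* is a profile from which no country can increase its expected utility by deviating alone. Pure equilibria are included.

Given an equilibrium, call a pure strategy *optimal* if it is a best response to the other countries' mixed strategies. Each country plays an optimal strategy with probability one.

### B. Guaranteed Survival: Algorithm

Call a set $I$ *independent* if $I\cap N(I)=\emptyset$. Choose an independent set $I$ that maximizes $p(I)-p(N(I))$, taking $I=\emptyset$ if the maximum is zero. Let $H=N(I)$, and let $L$ consist of the remaining countries. Construct a profile in three steps.

1. Let $I$ attack $H$, and let $L$ attack $L$, so that each $j\in H\cup L$ receives threat exactly $p_j$. Lemma 1 shows that this is possible.
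2. With these strategies fixed, consider the following finite game. Each $i\in H$ chooses a set $S_i\subseteq\mathcal A_i\cap I$ with $p(S_i)\le p_i$ and allocates $p_j$ to each $j\in S_i$. Take a mixed equilibrium of this game, which exists by Nash's theorem [9].
3. For each $j\in I$ that some country chooses with probability one, designate one such country and delete $j$ from the choices of all the others.

**Theorem 1.** *Every friendless environment with admissible utilities has an equilibrium with finite supports in which*

1. *with probability one, the unsafe countries have total power less than $P/4$, and*
2. *every country survives with positive probability.*

*In particular, every country with $p_i\ge P/4$ survives with probability one in this equilibrium.*

### C. Guaranteed Survival: Proof

We use the supply–demand theorem [8]. In a bipartite network with nonnegative supplies and demands and uncapacitated edges, all demands can be met exactly if and only if the demand of each set of demand nodes is at most the total supply of its neighbors.

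**Lemma 1.** *The allocation in step 1 exists.*

**Proof of Lemma 1.** Let $S\subseteq H$. The independent set $I\setminus N(S)$ has all its adversaries in $H\setminus S$. The choice of $I$ therefore gives $p(S)\le p(N(S)\cap I)$.

Let $S\subseteq L$ and $S'=S\setminus N(S)$. The set $I\cup S'$ is independent, and its adversaries lie in $H\cup((N(S)\cap L)\setminus S)$. Hence $p(S')\le p((N(S)\cap L)\setminus S)$. Adding $p(S\cap N(S))$ to both sides gives $p(S)\le p(N(S)\cap L)$.

Now apply the supply–demand theorem from $I$ to $H$, and from $L$ to a copy of $L$. $\square$

**Proof of Theorem 1.** In the finite game, all members of $H\cup L$ are always precarious. Step 3 does not change which countries are contained, so it does not change the payoffs of $H$. It only decreases attacks, so it does not increase the payoff of any deviation. The profile thus remains an equilibrium of the finite game.

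Consider the full game. A member of $I\cup L$ has all its adversaries contained and cannot affect its own state, so it has no profitable deviation. For $i\in H$, the adversaries in $H\cup L$ are contained whatever $i$ does. The other countries' total attack on any $j\in I$ is either zero or at least $p_j$. Hence an arbitrary strategy of $i$ achieves the same goals as the choice
$$S_i=\{j\in\mathcal A_i\cap I:u_{ij}\ge p_j\}.$$
So the profile is an equilibrium.

The set $X$ of unsafe countries lies in $I$, and each of its members is chosen at least twice. Thus $2p(X)\le p(H)$. If $I$ is empty, so is $X$. Otherwise $p(I)>p(H)$, and
$$P\ge p(I)+p(H)>2p(H)\ge4p(X).$$

Finally, let $j\in I$. If $j$ has a designated attacker, it is always precarious. Otherwise, by independence, it is not attacked at all with positive probability. $\square$

### D. Unavoidable Loss: Construction

Both of our examples are friendless and bipartite. We call the countries on one side *active* and those on the other *passive*. Write $[S]$ for the indicator that $S$ is contained, and $\#(S)$ for the number of contained members of $S$. Commas inside brackets denote unions.

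Each active country has a *score* $\varphi_i$, a nonnegative nondecreasing function of its set of contained adversaries. Passive countries have score zero. The utilities are
$$w_i=M\cdot\mathbf 1\{i\text{ survives}\}+\varphi_i+\frac{\zeta}{n}\,\#(\mathcal A_i),\tag{1}$$
where $\zeta>0$ is specified below and $M$ is any number exceeding $\zeta+\max_i\max\varphi_i$. These utilities are admissible and strictly increasing in every goal. In particular, an unsafe country still cares about its adversaries, as [1] permits but the narrower family in [3] does not.

The first term of (1) does not depend on the strategy of $i$, and the last lies in $[0,\zeta]$. Consequently, in any equilibrium:

> $(\ast)$ No pure strategy has an expected score more than $\zeta$ above that of an optimal strategy.

Scores depend only on the strategies of active countries, so we never need to know what the passive countries do.

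**The idea.** Two countries $A$ and $B$ will both attack a country $v$, each because the other is occasionally occupied with a common pool $Y$ of small adversaries. Each of $v,A,B,Y$ holds about a quarter of the power. The difficulty is to stop $A$ and $B$ from dividing the work. A small bonus draws $A$ back to $v$ whenever it can predict help from $B$ in the pool. Small countries, called monitors, keep that help unpredictable.

**Countries and powers.** Fix $\varepsilon\in(0,1)$ and an integer $r\ge2$. Put
$$d=r+1,\quad D=2d+1,\quad K=D+2,\quad h=10r^2,\quad a=\frac1{rh},\quad\delta=\frac a{r+1}.$$
The active countries are $A$, $B$ and the monitors $C_0,\dots,C_r$, with powers
$$p_A=rh+K+d,\qquad p_B=(r-1)h+K+d,\qquad p_{C_i}=K.$$
The *principal* of $C_0$ is $A$. The principal of $C_1,\dots,C_r$ is $B$. The passive countries are as follows.

| Passive countries | Power of each | Adversaries |
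|---|---|---|
| $v$ | $W=p_B-1$ | $A,B$ |
| disjoint groups $Y_1,\dots,Y_r$ of $h$ countries each, with union $Y$ | $1$ | $A,B$ |
| $e$ | $E=p_A-W-r+a$ | $A$ |
| a set $Z$ of $K/\delta$ countries | $\delta$ | $B$ |
| a set $Q_i$ of $K-1$ countries, for $0\le i\le r$ | $1$ | $C_i$ |
| $b_i$ and $f_i$, for $0\le i\le r$ | $K$ | $C_i$ and its principal |

Since $W=rh-h+3r+5$ and $E=h+1-r+a$, we have
$$E>K+d+1,\qquad W+r<rh-rD,\qquad W>d+3.\tag{2}$$

**Scores.** Define
$$\beta=\frac{\varepsilon}{20r},\qquad \kappa=\frac1{100(|Z|+rh)},\qquad \nu=\frac{\kappa}{rh},\qquad \alpha=\frac{\varepsilon\kappa}4,$$
$$\theta=\frac{\beta\nu}{100},\qquad \gamma=\frac{\theta\beta}8,\qquad \zeta=\frac{\alpha\gamma\nu}{100K}.$$
Let $\beta_0=\alpha$, and let $\beta_i=\beta$ for $i\ge1$. Let $T$ be the indicator that every group $Y_i$ has at least one contained member. For $i\ge1$, let $R_i=[Y\setminus Y_i,\,b_i,f_i]$. The scores are
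$$\varphi_A=\max\big\{[Y,b_0,f_0],\ (1-\theta)[v,e],\ (1+\gamma)[v,e]\,T\big\},$$
$$\varphi_B=\max\{[Y],R_1,\dots,R_r\}+\frac{[v,Y]}{10\alpha}+\kappa\big(\#(Z)+[Z]\,\#(Y)\big),$$
$$\varphi_{C_i}=\beta_i[f_i]+[Q_i,b_i]+\frac{\beta_i}{8K}\,\#(Q_i).$$
The last term of $\varphi_B$ is at most $1/100$, and $\alpha\le1/400$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a connected friendless environment, with positive rational powers and admissible utilities of the form (1), containing a country $v$ such that $p_v>(1/4-\varepsilon)P$ and $v$ is unsafe with probability at least $1-\varepsilon$ in every equilibrium.*

Equilibria exist by Theorem 1, so the statement is not vacuous.

### E. Unavoidable Loss: Proof

Fix any equilibrium. Write $x$ and $y$ for pure strategies of $A$ and $B$, and $x(S)$, $y(S)$ for their total allocations to a set $S$. Conditioning on a pure strategy means playing it against the other countries' equilibrium strategies.

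A principal *signals $i$* if it allocates at least $K-1$ to $b_i$. Let $m_i$ be the probability of this event.

**Lemma 2.** *Every optimal strategy of $C_i$ has the following properties.*

- (a) *It allocates at most $1$ to $b_i$. Hence $b_i$ is contained only if the principal signals $i$.*
- (b) *If $m_i>2\beta_i$, it allocates at most $1$ to $f_i$.*
- (c) *If $m_i\le\beta_i/2$, and the principal allocates at most $d$ to $f_i$ with probability at least $3/4$, it allocates at least $K-d$ to $f_i$.*

**Proof of Lemma 2.** (a) If more than $1$ goes to $b_i$, some member of $Q_i$ is safe, so $[Q_i,b_i]=0$. Moving one unit from $b_i$ to that member gains at least $\beta_i/(8K)>\zeta$, contrary to $(\ast)$.

(b) Allocating $1$ to $b_i$ and to each member of $Q_i$ scores at least $m_i>2\beta_i$. A strategy allocating more than $1$ to $f_i$ cannot contain $Q_i$, and scores at most $9\beta_i/8$.

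(c) Allocating $K$ to $f_i$ scores at least $\beta_i$. By (a), an optimal strategy allocating less than $K-d$ to $f_i$ would score at most $\beta_i/4+\beta_i/2+\beta_i/8<\beta_i-\zeta$. $\square$

We distinguish the following kinds of strategies.

- $x$ is *off* if $x(j)>1-a$ for every $j\in Y$. It then allocates less than $K+d+1$ outside $Y$, so it cannot contain $e$.
- $x$ is *on* if $x(e)\ge E$. It then allocates less than $W+r$ outside $e$.
- $x$ is *committed* if it is on and $x(v)>W-1$. It then allocates less than $d$ outside $\{v,e\}$.
- $y$ *insures* if $y(v)\ge W-d-2$. It then allocates at most $d+3<K-1$ outside $v$, so it does not signal.
- $y$ has *type $i$* if it signals $i$ and $y(Y\setminus Y_i)>(r-1)h-d$. It then allocates less than $D$ outside $(Y\setminus Y_i)\cup\{b_i\}$.

Because $p_B=W+1$, the inequalities (2) give two facts, valid for every $y$.

**(F1)** If $x$ is on, then $x(Y)<rh-rD$, and $v$ and $Y$ are not both contained.

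**(F2)** If $x$ is committed, then $Y$ is not contained.

There is also the following consequence of Lemma 2.

**(F3)** If $\Pr(A\text{ is committed and }R_i=1\mid y)>0$, then $y$ has type $i$ and $m_i\le2\beta$.

Indeed, $y$ must signal $i$, and a committed $A$ supplies less than $d$ to $Y\setminus Y_i$. So $y$ has type $i$, and $y(f_i)<D=K-2$. The monitor must then allocate more than $1$ to $f_i$ with positive probability, and Lemma 2(b) gives $m_i\le2\beta$.

**Lemma 3.** *Let $x$ be optimal.*

- (a) $\Pr(\varphi_A=0\mid x)\le2\theta$.
- (b) *If $x$ is not off, then it is on, and $\Pr(v\text{ is contained}\mid x)\ge\gamma/2$.*
- (c) *If $x$ is off, then it signals $0$ and $x(v)<d+2$.*

*Moreover, $\Pr(A\text{ is off})\le2\alpha$.*

**Proof of Lemma 3.** (a) Country $A$ can secure $1-\theta$ by containing $v$ and $e$ itself, and $\varphi_A\le1+\gamma$. By $(\ast)$, the probability of scoring zero is at most $\theta+\gamma+\zeta\le2\theta$.

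(b) Choose $j\in Y$ with $x(j)\le1-a$, and let $\rho=\Pr(y(j)\ge a)$. Under $x$, the pool is contained with probability at most $\rho$. So $x$ scores at most
$$\rho+(1+\gamma)\Pr([v,e]=1\mid x).$$
Instead, $A$ could allocate $W$ to $v$, $E$ to $e$, $1-a$ to $j$, and $1$ to one member of each of the other $r-1$ groups. This costs exactly $p_A$ and scores at least
$$(1-\theta)(1-\rho)+(1+\gamma)\rho\ge\rho+\gamma.$$
Therefore $\Pr([v,e]=1\mid x)\ge(\gamma-\zeta)/(1+\gamma)\ge\gamma/2$. Only $A$ can attack $e$, so $x$ is on.

(c) An off strategy cannot contain $e$. By (a), both $b_0$ and $f_0$ must then be contained with positive probability. Thus $x$ signals $0$, which leaves $x(v)+x(f_0)<d+2$.

If such an $x$ exists, $C_0$ must allocate more than $K-d-2\ge1$ to $f_0$ with positive probability. Lemma 2(b) then gives $\Pr(A\text{ is off})\le m_0\le2\alpha$. If none exists, $A$ is off with probability zero. $\square$

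Lemma 3 and (F1) imply the following, almost surely for every $y$.

**(F4)** $[v,Y]=1$ only if $A$ is off and $y$ insures.

An insuring strategy has $R_i=0$ for all $i$. Since $d+3\le rD$, (F1) shows that it leaves $Y$ uncontained unless $A$ is off. Its score is therefore at most $2\alpha+1/5+1/100$, and we obtain:

**(F5)** Every insuring strategy scores less than $1/4$.

The next lemma limits the power that $B$ can waste. Let $q(y)=\Pr([Y]=0\mid y)$.

**Lemma 4.** *Let $y$ be optimal and let $1\le i\le r$.*

- (a) *If $y$ does not insure and $y(v)\ge1$, then $q(y)\le\zeta/\nu$. The same holds if $y$ does not signal $i$ and $y(f_i)\ge1$.*
- (b) *If $y$ signals $i$, then $\Pr(R_i=1,\ [Y]=0\mid y)\ge\nu q(y)-\zeta$.*

**Proof of Lemma 4.** One spare unit raises the expected last term of $\varphi_B$ by at least $\nu q(y)$. If $Z$ is not contained, spend the unit on a safe member of $Z$, gaining at least $\kappa$. Otherwise spend it on the member of $Y$ most likely to be safe, gaining at least $\kappa q(y)/(rh)$.

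In (a), withdrawing a unit from $v$ or from $f_i$, respectively, costs no score, by (F4) and Lemma 2(a). In (b), withdrawing a unit from $b_i$ costs at most $\Pr(R_i=1,\ [Y]=0\mid y)$. Both claims follow from $(\ast)$. $\square$

**Lemma 5.** *The expected score of $B$ is less than $1/2$.*

**Proof of Lemma 5.** Suppose not. By $(\ast)$ and (F5), no optimal strategy insures. Lemma 4(a) then gives
$$\Pr(y(v)\ge1,\ [Y]=0)\le\zeta/\nu.$$
Let $\mu$ be the probability that $A$ is on but not committed. Whenever this happens and $v$ is contained, we have $y(v)\ge1$, and $[Y]=0$ by (F1). Lemma 3(b) gives $\mu\gamma/2\le\zeta/\nu$, so $\mu\le\alpha$. Hence $A$ is committed with probability at least $1-3\alpha$.

When $A$ is committed, $[Y]=0$. By (F3), the event that $A$ is committed and $R_i=1$ has probability at most $2\beta$. By (F4), the middle term of $\varphi_B$ vanishes. The expected score is therefore at most $3\alpha+2r\beta+1/100<1/2$, a contradiction. $\square$

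By $(\ast)$, every pure strategy of $B$ now scores less than $2/3$. Thus $q(y)>1/3$ for every $y$, and Lemma 4(a) yields:

**(F6)** An optimal $y$ that does not insure has $y(v)<1$. An optimal $y$ that does not signal $i$ has $y(f_i)<1$.

**Lemma 6.** *For each $i\ge1$, the strategy of $B$ has type $i$ with probability at least $\beta/4$.*

**Proof of Lemma 6.** Suppose $m_i\le\beta/2$. By (F6) and Lemma 2(c), $C_i$ allocates at least $K-d$ to $f_i$ almost surely. Then $B$ can score at least $1$ by allocating $1$ to each member of $Y\setminus Y_i$, $K$ to $b_i$ and $d$ to $f_i$. This is impossible, so $m_i>\beta/2$.

By Lemma 3(a) and Markov's inequality, the strategies $y$ with $\Pr(\varphi_A=0\mid y)\ge\nu/4$ have total probability at most $8\theta/\nu<\beta/4$. So with probability at least $\beta/4$, the strategy $y$ is optimal, signals $i$, and satisfies $\Pr(\varphi_A=0\mid y)<\nu/4$.

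For such a $y$, Lemma 4(b) gives
$$\Pr(R_i=1,\ [Y]=0\mid y)\ge\nu/3-\zeta>\nu/4.$$
Hence, with positive probability, $R_i=1$, $[Y]=0$ and $\varphi_A>0$ all hold. The last two conditions force $[v,e]=1$. A signaling strategy does not insure, so $y(v)<1$ by (F6), and $A$ is committed on this event. By (F3), $y$ has type $i$. $\square$

**Lemma 7.** *Every optimal $x$ is off or committed. Every optimal $y$ of type $i$ satisfies $y(v)+y(Y_i)<\delta$.*

**Proof of Lemma 7.** Suppose $x$ is optimal and on, with $x(v)\le W-1$. Since $2\theta<\beta/4$, Lemmas 3(a) and 6 show that, for each $i$, $x$ sometimes scores positively against an optimal $y$ of type $i$. Such a $y$ has $y(v)<1$, so $v$ is safe and $Y$ must be contained. As $y(Y_i)<D$, we get $x(Y_i)>h-D$. Summing over $i$ contradicts (F1). With Lemma 3(b), this proves the first claim.

Let $y$ be optimal and of type $i$. Since $y(Z)<D<K$, the set $Z$ is not contained. If $y(v)+y(Y_i)\ge\delta$, move this amount to a safe member of $Z$. The last term of $\varphi_B$ rises by at least $\kappa$, because $[Z]$ was zero. The indicator $R_i$ is unchanged. The other indicators $R_l$ and the middle term were already zero.

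So a loss is possible only when $[Y]$ was $1$. By the first claim and (F2), this requires $A$ to be off. The net gain is at least $\kappa-2\alpha>\zeta$, contrary to $(\ast)$. $\square$

**Lemma 8.** $\Pr(A\text{ is off})>\alpha/2$.

**Proof of Lemma 8.** Let $x$ be optimal and committed. Such a strategy exists by Lemmas 3 and 7. By (F2), it scores positively only when $v$ is contained. By Lemmas 3(a) and 6, this happens against some optimal strategy of type $1$. Lemma 7 therefore gives $x(v)>W-\delta$, and so
$$x(Y)<r-a+\delta=r(1-\delta).$$
Choose $i$ with $x(Y_i)<1-\delta$. Against every optimal strategy of type $i$, the total attack on $Y_i$ is less than $1$, so $T=0$. By Lemma 6, the score of $x$ is at most
$$1+\gamma-\theta\beta/4=1-\gamma.$$

Suppose $\Pr(A\text{ is off})\le\alpha/2$. Committed strategies allocate less than $d$ to each of $b_0$ and $f_0$. So Lemma 2(c) applies, and $C_0$ allocates at least $K-d$ to $f_0$ almost surely. Then $A$ can score $1$ by allocating $1$ to each member of $Y$, $K$ to $b_0$ and $d$ to $f_0$. Since $\gamma>\zeta$, this contradicts $(\ast)$. $\square$

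**Proof of Theorem 2.** Country $B$ can allocate $W$ to $v$ and $a$ to each member of $Y$, at total cost $W+1=p_B$. This contains both $v$ and $Y$ whenever $A$ is off. By Lemma 8, it scores at least $1/20$.

Let $y$ be an optimal strategy that does not insure. By Lemma 7, (F2) and (F4), its score is at most
$$2\alpha+\frac1{100}+\sum_{i=1}^r\Pr(A\text{ is committed and }R_i=1\mid y).$$
Since $2\alpha+1/100<1/20-\zeta$, some summand is positive. By (F3), $y$ signals an index $i$ with $m_i\le2\beta$. Hence $B$ fails to insure with probability at most $2r\beta$.

With probability at least $1-2\alpha-2r\beta\ge1-\varepsilon$, country $A$ is committed and $B$ insures. On this event
$$\tau_v>(W-1)+(W-d-2)>W,$$
so $v$ is unsafe.

Finally, each of $W$, $p_A$, $p_B$ and $p(Y)$ equals $10r^3+O(r^2)$, and all remaining countries together have power $O(r^2)$. Thus $p_v/P\to1/4$ as $r\to\infty$, and it suffices to take $r$ large. $\square$

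### F. Number of Survivors: Construction

A simpler environment makes almost every country unsafe. Fix $n\ge15$ and $\varepsilon\in(0,1)$. Put $\lambda=\varepsilon/4$, $\eta=\lambda/10$ and $\zeta=\lambda\eta/(4n)$.

Take two copies of the following seven countries. The active countries are $G$, of power $5/2$, and $C$, of power $4$. The passive countries are:

- $t$, of power $5/2$, an adversary of $G$ only;
- $z_1$ and $z_2$, of powers $1$ and $2$, adversaries of $C$ only;
- $b$ and $f$, of powers $2$ and $4$, adversaries of both $G$ and $C$.

Add a set $V$ of $n-14$ passive countries of equal power, with $p(V)=1/2$. Their adversaries are the two copies of $G$. Use the utilities (1) with scores
$$\varphi_G=\tfrac12[t]+[b,f]+\eta\,\frac{\#(V)}{|V|},$$
$$\varphi_C=(1-\lambda)[f]+[z_1,z_2,b]+\frac\eta3\big([z_1]+2[z_2]\big).$$

**Theorem 3.** *In every equilibrium of this environment, with probability at least $1-\varepsilon$, all $n-14$ members of $V$ are unsafe.*

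### G. Number of Survivors: Proof

Fix an equilibrium and one copy. Say that $G$ *withdraws* if it allocates all its power to $t$, and that $C$ *withdraws* if it contains both $z_1$ and $z_2$. Let $\pi$ be the probability that $G$ withdraws. If $C$ withdraws, then $f$ is safe whatever $G$ does, because $1+5/2<4$.

**Lemma 9.** *We have $\lambda/2\le\pi\le2\lambda$. Every optimal strategy of $C$ either withdraws or allocates $4$ to $f$.*

**Proof of Lemma 9.** An optimal strategy of $C$ allocates at most $1$ to $b$. Otherwise it does not withdraw, and redistributing its allocation to $b,z_1,z_2$ raises $[z_1]+2[z_2]$ by one at no loss of score. Consequently $b$ is safe when $G$ withdraws. Since $G$ can secure $1/2$, an optimal strategy of $G$ that does not withdraw must allocate at least $1$ to $b$.

Suppose $\pi<\lambda/2$. By withdrawing and allocating $1$ to $b$, country $C$ scores more than $1-\lambda/2$. Without withdrawing it scores at most $1-\lambda+\eta$. So $C$ withdraws almost surely, and $f$ is safe. Then $G$ also withdraws almost surely, a contradiction.

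Hence $\pi\ge\lambda/2$. A strategy of $C$ that neither withdraws nor allocates $4$ to $f$ scores at most
$$(1-\lambda)(1-\pi)+\eta<1-\lambda-\zeta.$$
It is not optimal, since allocating $4$ to $f$ secures $1-\lambda$.

Suppose $\pi>2\lambda$. Withdrawing gives $C$ at most $1-\pi+\eta<1-\lambda-\zeta$, so $C$ allocates $4$ to $f$ almost surely. Then $G$ scores at least $1$ by containing $b$, and at most $1/2+\eta$ by withdrawing. Thus $\pi=0$, again a contradiction. $\square$

**Proof of Theorem 3.** By Lemma 9, whether $f$ is contained does not depend on the strategy of $G$. Consider the strategy that allocates $2$ to $b$ and $p_j$ to every $j\in V$. Term by term, its score is almost surely at least that of any strategy that does not withdraw.

A strategy allocating less than $p_j$ to some $j\in V$ leaves $j$ safe whenever the other copy of $G$ withdraws. If it does not withdraw, it therefore falls short by at least $\lambda\eta/(2|V|)>\zeta$. So every optimal strategy of $G$ either withdraws or allocates at least $p_j$ to every $j\in V$.

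With probability at least $1-4\lambda=1-\varepsilon$, neither copy of $G$ withdraws. Then $\tau_j\ge2p_j>p_j$ for every $j\in V$. $\square$

## IV. Conclusion

In friendless environments, one quarter of the total power is exactly the share that guarantees a country's survival in some equilibrium for all admissible utilities. A smaller share guarantees a positive probability of survival, but that probability can be arbitrarily small. By Lemmas 3, 8 and 9, neither example has a pure equilibrium, so the randomization in Theorem 1 is necessary.

Two questions remain open here. We have not proved a guarantee for environments with friends, where Theorem 2 shows only that the threshold is at least one quarter. We also do not know the smallest number that can replace fourteen in Theorem 3.

## References

[1] Y. Li and A. S. Morse, "Game of power allocation on networks," in *Proc. American Control Conference*, 2017, pp. 5231–5236. arXiv:1610.00787.

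[2] Y. Li, A. S. Morse, J. Liu, and T. Başar, "Countries' survival in networked international environments," in *Proc. IEEE Conference on Decision and Control*, 2017. arXiv:1710.02934.

[3] Y. Li and A. S. Morse, "The power allocation game on a network: A paradox," arXiv:1802.03669, 2018.

[4] C. Zhang, Y. Li, and W. Mei, "Power allocation games on signed networks: Nash equilibria and coevolutionary dynamics," arXiv:2511.08033, 2025.

[5] Y. Li and A. S. Morse, "The power allocation game on a network: Balanced equilibrium," arXiv:1801.02055, 2018.

[6] C.-Q. Zhang, "Finding critical independent sets and critical vertex subsets are polynomial problems," *SIAM Journal on Discrete Mathematics*, vol. 3, 1990.

[7] G. L. Nemhauser and L. E. Trotter, "Vertex packings: Structural properties and algorithms," *Mathematical Programming*, vol. 8, 1975.

[8] D. Gale, "A theorem on flows in networks," *Pacific Journal of Mathematics*, vol. 7, 1957.

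[9] J. Nash, "Non-cooperative games," *Annals of Mathematics*, vol. 54, 1951.

[10] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM Journal on Computing*, vol. 39, 2009.
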